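\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Exact best and worst case forecasts from death counts in a SIRD epidemic model with unknown susceptibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Petrica and Popescu proved that five daily values of the death toll, with the initial reported numbers of infected and recovered, determine a SIRD model with under-reporting. We ask which death counts such a model can produce, and what they force the toll to do next. We allow any finite number of readings, error bars on the readings, and an unknown distribution of susceptibility in the population.

Under a mild condition on the bars, the possible futures fill the band between two curves. Each of the two is a SIRD curve with finitely many susceptibility classes, or a limit of such curves. It is extremal at all future times at once, and it is characterized by touching the upper and lower ends of the bars alternately.

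For five exact readings the answer is explicit. Two polynomial inequalities decide whether the data are possible. The worst case is the homogeneous fit of Petrica and Popescu, the best case is a logistic curve, and heterogeneity always makes their estimate of the reporting rate too small. We also characterize the best uniform fit to noisy data and show that its forecast is unique.
\end{abstract}

\section{Introduction}

Short term epidemic forecasts are often made by fitting a compartmental model to a few recent observations and running it forward. Petrica and Popescu \cite{PP} do this with a SIRD model in which only a fraction $\alpha$ of the cases is reported. They rely mainly on the deaths, and they prove that five daily readings suffice to identify the parameters.

Their theorem applies to data generated by the model. They call the set of such data $Data_{gen}$, note that membership in it is hard to check, and set the goal of approximating real data by a point of this set. The model also treats everyone as equally susceptible. This suggests the question of the present paper. \emph{Which death counts can occur, and which futures are compatible with them, if the distribution of susceptibility is unknown?}

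\subsection{Heterogeneous susceptibility}

Heterogeneous and homogeneous epidemics are usually compared with some parameter held fixed. At equal mean susceptibility the homogeneous population has the larger epidemic (Ball \cite{Ball}; see also \cite[Proposition 3]{IKGR}). Other ways of matching the populations can reverse the conclusion (Andersson and Britton \cite{AB}; \cite[Remark 4]{IKGR}). Bizzotto, Ball and Britton \cite{BBB} give sharp bounds on the final size when only the row or column sums of the next-generation matrix are known.

A forecaster holds the observations fixed and refits all the parameters. In that setting, Ellison \cite{Ellison} describes biases caused by calibrating a homogeneous model to data with heterogeneous contacts, and Melikechi et al.\ \cite{Mel} study how poorly early data determine the homogeneous model. We know of no earlier determination of the exact range of forecasts over all susceptibility distributions.

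\subsection{The main ideas}

The toll solves a scalar equation $D'=f(D)$ in which $-f''$ is the Laplace transform of a positive measure. The data constrain the passage times $\int dx/f(x)$, so we face a moment problem whose constraints are nonlinear in the measure. We show that it behaves like the linear problems of the theory of Chebyshev systems. A count of sign changes shows that a curve with enough alternating contacts is a global extremum. A multiplier argument shows that every local extremum has these contacts.

The passage from crossings of two curves to zeros of the difference of their vector fields is taken from \cite{PP}. The form of our result is modelled on the Markov--Krein theory of principal representations and on Karlin's snake theorem \cite{Karlin,KS}, and on the alternation theorem for positive exponential sums \cite{Braess}. Extrapolation of a completely monotone function from its own values, with $L^2$ errors, is studied by Brown and Grabovsky \cite{BG}. In those problems the observations are linear in the unknown polynomial or measure.

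Section~\ref{s:model} introduces the model and states Theorem~\ref{t:main}, which is proved in Appendix 1. Section~\ref{s:data} applies it to exact and to noisy data, with proofs in Appendix 2. Section~\ref{s:disc} discusses the scope of the results.

\section{The SIRD model and its envelopes}\label{s:model}

We work with head counts in a population of size $N$. The susceptibles are described by a measure $S(t,d\beta)$ on the individual infection rates $\beta\in(0,\infty)$. At the initial time $t_0$ this measure is finite and nonzero, with a finite first moment. The model is
\begin{equation}\label{e:sird}
\begin{cases}
\partial_t S(t,d\beta)=-\frac{\beta}{N}I(t)\,S(t,d\beta)\\
I'(t)=\frac{I(t)}{N}\int\beta\,S(t,d\beta)-(\gamma_1+\gamma_2)I(t)\\
R'(t)=\gamma_1I(t)\\
D'(t)=\gamma_2I(t),
\end{cases}
\end{equation}
with $\gamma_1,\gamma_2,I_0>0$. The reported numbers of infected and recovered are $\tilde I=\alpha I$ and $\tilde R=\alpha R$. The model has $n$ \emph{classes} if $S(t_0,\cdot)$ consists of $n$ atoms. The case $n=1$ is the model of \cite{PP}.

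The first and last equations give $S(t,d\beta)=e^{-\beta(D(t)-D_0)/(N\gamma_2)}S(t_0,d\beta)$. Conservation of the population then gives the known reduction \cite{KM,Nov,IKGR} to one equation:
\begin{equation}\label{e:D}
D'=a-b(D-D_0)+\int\bigl(1-e^{-s(D-D_0)}\bigr)\mu(ds),\qquad D(t_0)=D_0.
\end{equation}
Here $a=\gamma_2I_0$, $b=\gamma_1+\gamma_2$, and $\mu$ is the image of $\gamma_2S(t_0,\cdot)$ under $\beta\mapsto\beta/(N\gamma_2)$. Let $c$ be the mass of $\mu$. Conversely, any $a,b>0$ and any such $\mu$ arise from \eqref{e:sird} once $N>D_0+(a+c)/b$. We do not prescribe $N$, and we call any solution of \eqref{e:D} with $a,b>0$ a \emph{death curve}. The value $D_0$ is only an additive constant.

The extremal forecasts may be limits of death curves, so we enlarge the class. A \emph{velocity} on $(x_0,\infty)$ is a function $f$ such that
\begin{equation}\label{e:vel}
-f''(x)=\int_{[0,\infty)}e^{-sx}\rho_f(ds)<\infty\qquad(x>x_0)
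\end{equation}
for a measure $\rho_f\ge0$. If $\rho_f$ consists of $n$ atoms in $(0,\infty)$ and $n_0\in\{0,1\}$ atoms at $0$, the \emph{order} of $f$ is $3+2n+n_0$. Otherwise the order is infinite.

A \emph{curve} is a continuous function $X$ on $[t_0,\infty)$ which equals a constant $x_0$ on an interval $[t_0,\tau]$ and satisfies $X'=f(X)>0$ on $(\tau,\infty)$, for a velocity $f$ on $(x_0,\infty)$. We call $\tau=\tau_X\ge t_0$ its starting time. The order of $X$ is that of $f$. After the starting time:
\begin{itemize}
\item a curve of order $3$ is linear, or a constant plus an exponential;
\item a curve of order $4$ is a constant plus a logistic function, and we call it logistic.
\end{itemize}
A death curve with $n$ classes is a curve of order $2n+3$ with $\tau=t_0$. Every curve of finite order is a locally uniform limit of death curves with finitely many classes (Lemma~\ref{l:real}).

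The data are times $t_0<\dots<t_m$ and \emph{bars} $[l_i,u_i]$, where $l_i=u_i$ is allowed. We assume that the data show some growth:
\begin{equation}\tag{H}
u_0<u_i\text{ for all }i\ge1,\text{ and some four of the bars are pairwise disjoint.}
\end{equation}
A curve $X$ is \emph{admissible} if $l_i\le X(t_i)\le u_i$ for all $i$. An \emph{alternation of length $L$} of an admissible curve is a sequence of observation times $\tau_X\le t_{i_1}<\dots<t_{i_L}$ such that
\[
X(t_{i_1})=u_{i_1},\qquad X(t_{i_2})=l_{i_2},\qquad X(t_{i_3})=u_{i_3},\quad\dots
\]
Thus an alternation always begins at an upper end. The bars are \emph{rigid} if some admissible curve has an alternation longer than its order.

\begin{theorem}\label{t:main}
Assume \textup{(H)}, and assume that an admissible curve exists.
\begin{enumerate}
\item[(i)] Among the admissible curves with initial value $u_0$, exactly one, $X^+$, has an alternation whose length is odd and at least its order. Exactly one, $X^-$, has an alternation whose length is even and at least its order. In particular both have order at most $m+1$.
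\item[(ii)] Every admissible curve $X$ satisfies
\[
X^-(t)\le X(t)\le X^+(t)\qquad\text{for all }t>t_m .
\]
If either inequality is an equality at one $t>t_m$, then it is an equality on $[t_m,\infty)$.
\item[(iii)] If the bars are rigid, then $X^-=X^+$. Otherwise $X^-(t^*)<X^+(t^*)$ for every $t^*>t_m$, and every number strictly between these two is the value at $t^*$ of an admissible death curve with finitely many classes.
\end{enumerate}
\end{theorem}

We call $X^\pm$ the \emph{envelopes}. The admissible models depend on an arbitrary measure, yet a single curve with at most $m+1$ parameters is the worst case for the next day, for the next month and for the final toll. A candidate for this curve, however it was found, is certified by counting its contacts with the bars.

\section{The Data and the Forecasts}\label{s:data}

\subsection{Exact data}\label{s:exact}

Let $l_i=u_i=x_i$ be strictly increasing values of some curve, with $m\ge3$. Then (H) holds. An admissible curve has $\tau<t_1$. Its longest alternation has length $m+1$ if $\tau=t_0$, and length $m$ otherwise. If the data are not rigid, this length equals the order for each envelope. Hence \emph{one envelope has order $m+1$ and starts at $t_0$, the other has order $m$ and starts between $t_0$ and $t_1$, and $X^+$ is the one of odd order.} Theorem~\ref{t:main} then gives the possible values of the next reading.

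For five daily readings this can be made explicit.

\begin{theorem}\label{t:five}
Let $t_i=i$, let $x_0<\dots<x_4$, and put $d_i=x_i-x_{i-1}$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some death curve takes the values $x_0,\dots,x_4$.
\item[(b)] $d_2d_4<d_3^2$ and $d_1d_3(d_3+d_4)<d_2d_4(d_1+d_2)$.
\item[(c)] For some $\hat a,\hat c,\hat s>0$ and $\hat b\in\R$, these values are taken by a solution of
\begin{equation}\label{e:fit}
X'=\hat a-\hat b(X-x_0)+\hat c\bigl(1-e^{-\hat s(X-x_0)}\bigr).
\end{equation}
\end{enumerate}
In this case the solution in \textup{(c)} is $X^+$, and on $[1,\infty)$ the envelope $X^-$ is the logistic curve through the last four readings.

The readings come from a model with one class exactly when $\hat b>0$. This always holds if $d_3\le d_2$. If $d_3>d_2$, put $\Delta_i=e^{\sigma x_i}-e^{\sigma x_{i-1}}$. There is $\sigma>0$ with $\Delta_1\Delta_3=\Delta_2^2$, and for any such $\sigma$ we have $\hat b>0$ if and only if $\Delta_2\Delta_4<\Delta_3^2$.
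\end{theorem}

For example, after $100$, $120$ and $138$ daily deaths, the possible counts for the next day form the interval $1058/7<d_4<158.7$, where $1058/7\approx151.1$. No choice of rates, population size or susceptibility distribution leads outside it.

Suppose now that $N$, $\tilde I_0$ and $\tilde R_0$ are also given. Since $N-D_0=(a+c)/\gamma_2+\tilde R_0/\alpha$, every model \eqref{e:sird} satisfies
\begin{equation}\label{e:alpha}
\alpha=\frac{1}{N-D_0}\Bigl(\frac{a+c}{a}\,\tilde I_0+\tilde R_0\Bigr),\qquad \gamma_2=\frac{\alpha a}{\tilde I_0},\qquad\gamma_1=b-\gamma_2 .
\end{equation}
Inserting $\hat a,\hat b,\hat c$ gives the parameters $\hat\alpha,\hat\gamma_2,\hat\gamma_1$ identified by the theorem of \cite{PP}. So a data point belongs to $Data_{gen}$ exactly when (b) holds, $\hat\gamma_1>0$ and $\hat\alpha\le1$. For large $N$ the last two conditions reduce to $\hat b>0$.

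If the population is in fact heterogeneous, the errors of this identification have fixed signs.

\begin{corollary}\label{c:bias}
Suppose that five daily readings come from \eqref{e:sird} and that $S(t_0,\cdot)$ is not a single atom. Then the fit \eqref{e:fit} exists and strictly exceeds the true toll at every $t>4$. Moreover $\hat\alpha<\alpha$ and $\hat\gamma_1+\hat\gamma_2\le\gamma_1+\gamma_2$.
\end{corollary}

In particular the fit overstates the number of unreported infections at $t_0$.

\subsection{Noisy data}

When no curve passes through the readings, one can look for the nearest curve. Let $x_0<x_1\le\dots\le x_m$, and put
\[
E(X)=\max_i|X(t_i)-x_i|,\qquad E_*=\inf\{E(X):X\text{ a curve}\}.
\]

\begin{corollary}\label{c:best}
Suppose that $E_*>0$ and that some four of the $x_i$ differ pairwise by more than $2E_*$. Then $E_*$ is attained, it equals the infimum over death curves, and all minimizers coincide on $[t_m,\infty)$. A curve $Y$ is a minimizer if and only if it has finite order $k$ and its residuals $Y(t_i)-x_i$ take the values $E(Y),-E(Y),E(Y),\dots$ at $k+1$ increasing observation times $t_i\ge\tau_Y$.
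\end{corollary}

Thus the data select the number of classes, and no penalty on the size of the model is needed. Finally, near a model with finitely many classes the width of the band is at most proportional to the errors.

\begin{corollary}\label{c:lip}
Let $D$ be a death curve with $n$ classes, let $m\ge2n+3$ and let $t>t_m$. There is a constant $C$ such that, for all small $\varepsilon>0$, every curve $X$ with $\max_i|X(t_i)-D(t_i)|\le\varepsilon$ satisfies $|X(t)-D(t)|\le C\varepsilon$.
\end{corollary}

\section{Discussion and Conclusions}\label{s:disc}

The five day fit of \cite{PP} keeps an exact meaning when its assumption of equal susceptibility fails: it is the worst outcome compatible with the readings. Theorem~\ref{t:main} identifies the curve which plays this role for longer and less precise records.

The upper bound also survives later interventions. Suppose that after $t_m$ the infection rates are multiplied by time dependent factors in $[0,1]$. Then $S(t,d\beta)\ge e^{-\beta(D(t)-D_0)/(N\gamma_2)}S(t_0,d\beta)$, so \eqref{e:D} holds with $\le$. By comparison the toll stays below that of the unmodified model, and hence below $X^+$.

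There are three limitations. First, the bounds hold for every $N$, but their sharpness uses the freedom to take $N$ large. Second, the bars concern cumulative counts. Bars on daily counts can be summed to give valid bounds, which need not be sharp. Third, the rates are constant during the observation window, and only susceptibility varies between individuals. We make no claim about latent periods or about infectivity correlated with susceptibility.

\section{Appendix 1}

This appendix proves Theorem~\ref{t:main}. We use the following classical facts \cite[Part Five]{PS}.

\smallskip
\noindent\textbf{(Z)} A nonzero function $\sum_jP_j(x)e^{\lambda_jx}$, with distinct real $\lambda_j$ and real polynomials $P_j$ such that $\sum_j(1+\deg P_j)\le d$, has at most $d-1$ real zeros counted with multiplicity. If the $P_j$ are constants, the number of zeros is at most the number of their sign changes, in the order of the $\lambda_j$.
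\smallskip

The \emph{passage time} of a curve through a level $y\in[x_0,\sup X)$ is
\[
T(y)=\tau+\int_{x_0}^y\frac{dx}{f(x)} .
\]
Conversely, any $\tau\ge t_0$ and any velocity which is positive near $x_0$, with $1/f$ integrable there, define a curve. Indeed, a concave function grows at most linearly, and a zero of $f$ is not reached in finite time. For curves with a common initial value, convergence of the passage times at every level in $(x_0,\sup X)$ implies locally uniform convergence to $X$, by monotonicity.

Velocities are analytic. Hence two curves which agree on a half-line have the same order, and they are equal if they also have the same initial value.

\subsection{Alternation implies extremality}

\begin{lemma}\label{l:sign}
Let $f,g$ be velocities on a common half-line, let $g$ have finite order $k$, and put $h=f-g$.
\begin{enumerate}
\item[(a)] If $(-1)^{i-1}h''(w_i)\ge0$ at points $w_1<\dots<w_{k-2}$, then $h''\equiv0$.
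\item[(b)] If $(-1)^{i-1}h(z_i)\ge0$ at points $z_1<\dots<z_k$, then $h\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose a nonzero $P(s)=\sum_{i=1}^{k-2}\lambda_ie^{-sw_i}$ with a double zero at each positive atom of $\rho_g$, and with a zero at $0$ if $0$ is an atom. These are $k-3$ linear conditions. By (Z), $P$ has no further zeros, even with multiplicity, and the $\lambda_i$ are nonzero and alternate in sign. Take $\lambda_1>0$. Then $P(s)>0$ for large $s$, so $P\ge0$ on $[0,\infty)$. Now
\[
\sum_i\lambda_ih''(w_i)=\int P\,d\rho_g-\int P\,d\rho_f=-\int P\,d\rho_f\le0,
\]
while every term on the left is nonnegative. So $h''(w_i)=0$ for all $i$, and $\rho_f$ is carried by the atoms of $\rho_g$. Thus $h''$ is a combination of at most $k-3$ exponentials with $k-2$ zeros, and it vanishes by (Z).

(b) The mean value theorem gives $k-1$ increasing points at which $h'$ is alternately $\le0$ and $\ge0$. Applied again, it gives points as in (a). Hence $h$ is affine, and $h(z_1)\ge0$, $h(z_2)\le0$, $h(z_3)\ge0$ force $h\equiv0$.
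\end{proof}

\begin{lemma}\label{l:cross}
Let $X,Y$ be curves, with $Y$ of finite order $k$. Suppose that $\tau_Y\le\theta_1<\dots<\theta_{k+1}$ and $(-1)^j(X-Y)(\theta_j)\ge0$ for all $j$. Then $X=Y$ on $[\theta_1,\infty)$.
\end{lemma}

\begin{proof}
Let $f,g$ be the velocities of $X,Y$. The levels $y_j=Y(\theta_j)$ increase strictly. Since $X(t_0)\le X(\theta_1)\le y_1$, both velocities are defined on $(y_1,\infty)$. Put $J_j=(y_j,y_{j+1})$, so that $\int_{J_j}dx/g=\theta_{j+1}-\theta_j$.

If $j$ is odd, $X$ crosses all of $J_j$ during $[\theta_j,\theta_{j+1}]$. So $f>0$ on $J_j$ and $\int_{J_j}dx/f\le\int_{J_j}dx/g$. Hence $f\ge g$ somewhere in $J_j$.

If $j$ is even, then $X(\theta_j)\ge y_j>X(t_0)$, so $\theta_j>\tau_X$. Also $X$ stays in the closure of $J_j$ during $[\theta_j,\theta_{j+1}]$. If $f>g$ on $J_j$, we would get $\theta_{j+1}-\theta_j\le\int_{J_j}dx/f<\int_{J_j}dx/g$, which is false. Hence $f\le g$ somewhere in $J_j$.

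Lemma~\ref{l:sign}(b) gives $f=g$. Then $X$ needs all of $[\theta_1,\theta_2]$ to cross $J_1$, so $X(\theta_2)=y_2$. Uniqueness for the differential equation finishes the proof.
\end{proof}

Let $Y$ be admissible of order $k$, with an alternation of length $L\ge k$, and let $X$ be admissible. At the times of the alternation, $X-Y$ has the signs required in Lemma~\ref{l:cross}. If $L=k$, we can take any $t>t_m$ as $\theta_{k+1}$. This gives the following statement.

\smallskip
\noindent\textbf{(E)} If $L>k$, then $X=Y$ on $[t_m,\infty)$. If $L=k$, then either $X=Y$ on $[t_m,\infty)$, or $(-1)^k(X-Y)>0$ on all of $(t_m,\infty)$.

\subsection{Extrema exist and alternate}

Translate the bars so that $u_0=0$, and let $\A$ be the set of admissible curves with initial value $0$. If $X$ is admissible, then by (H) the function $\max(X,0)$ belongs to $\A$ and agrees with $X$ on $[t_m,\infty)$. In particular $\A$ is not empty.

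\begin{lemma}\label{l:compact}
The set $\A$ is compact for locally uniform convergence.
\end{lemma}

\begin{proof}
Let $i_1<i_2<i_3<i_4$ index four disjoint bars. An admissible curve is nondecreasing, so $0<l_{i_2}\le u_{i_3}<K$, where $K=l_{i_4}$. Let $X\in\A$ have velocity $f$. The constants below do not depend on $X$.

We have $f>0$ on $(0,K]$. The mean value theorem on $[t_{i_2},t_{i_3}]$ gives $z\in[l_{i_2},u_{i_3}]$ with $f(z)\le C_0$. By concavity, $f(x)\le f(z)x/z$ for $x\ge z$, and $f(x)\le f(z)(K-x)/(K-z)$ for $x\le z$. Hence $f(x)\le C(1+x)$ on $(0,\infty)$. As $-f''$ is nonincreasing, for $0<3\delta<K$ we have
\[
-\delta^2f''(3\delta)\le2f(2\delta)-f(\delta)-f(3\delta)\le2C(1+K).
\]
By \eqref{e:vel}, $f$ extends analytically to $\operatorname{Re}\zeta>0$, with $|f''(\zeta)|\le-f''(\operatorname{Re}\zeta)$. Also $f$ and $f'$ are bounded at some point of $[K/3,2K/3]$. So the velocities form a locally bounded family in this half-plane. The curves are uniformly Lipschitz on bounded intervals, by Gronwall's inequality.

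By the theorems of Montel and Arzel\`a--Ascoli, any sequence in $\A$ has a subsequence along which the velocities converge with all derivatives to some $f$, and the curves converge to some $X$. The function $-f''$ is completely monotone, so it has the form \eqref{e:vel} by Bernstein's theorem. The limit $X$ is nondecreasing, has initial value $0$ and passes through the bars. It solves $X'=f(X)$ on the nonempty interval $(\tau,\infty)$ where it is positive. If $f(X)$ vanished at a point of this interval, $X$ would be constant there, contradicting $X(\tau)=0$. So $X\in\A$.
\end{proof}

We next introduce coordinates near a curve $X$ of finite order $k$ with initial value $0$. Its velocity is
\begin{equation}\label{e:par}
f(x)=A+Bx-qx^2-\sum_{\nu=1}^nc_\nu e^{-s_\nu x},\qquad q\ge0,\quad c_\nu,s_\nu>0,
\end{equation}
and $f(0)>0$ because $1/f$ is integrable at $0$. Let $p\in\R^{k-1}$ list $A$, $B$, the $c_\nu$, the $s_\nu$, and also $q$ if $q>0$. Write $f_p$ for the corresponding velocity. Differentiation in $p$ identifies $\R^{k-1}$ with the space $V$ spanned by $1$, $x$, the functions $e^{-s_\nu x}$ and $xe^{-s_\nu x}$, and also $x^2$ if $q>0$. By (Z), a nonzero element of $V$ has at most $k-2$ zeros.

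A variation $\dot\tau$ of the starting time and a variation $\phi$ of the velocity change the passage times by
\begin{equation}\label{e:var}
\dot T(y)=\dot\tau-\int_0^y\frac{\phi}{f^2}\,dx .
\end{equation}

\noindent\textbf{(P)} Fix $\tau$, times $\tau<\theta_1<\dots<\theta_{k-1}$ and the levels $y_i=X(\theta_i)$. Then the maps $p\mapsto(T(y_i))_i$ and $p\mapsto(X(\theta_i))_i$ are local diffeomorphisms at the given parameter.
\smallskip

Indeed, by \eqref{e:var} an element $\phi\in V$ in the kernel of the first differential vanishes in each of the $k-1$ intervals $(0,y_1),(y_1,y_2),\dots$, so it is zero. For the second map, use $\dot X(\theta_i)=-f(y_i)\dot T(y_i)$.

\begin{lemma}\label{l:local}
Let $t^*>t_m$, and let $X$ be a local maximizer (respectively minimizer) of $X(t^*)$ on $\A$. Then $X$ has finite order $k$ and an alternation of odd (respectively even) length at least $k$.
\end{lemma}

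\begin{proof}
Let $f$ be the velocity of $X$, and put $y^*=X(t^*)$.

\emph{Step 1: the order is finite.} Let $w_1<\dots<w_r=y^*$ be the positive numbers among the $X(t_i)$ and $y^*$. If $\rho_f$ has infinite support, choose disjoint compact intervals $B_1,\dots,B_r\subset(0,\infty)$ of positive measure, and put
\[
\phi_j(x)=-\int_{B_j}\frac{e^{-sx}-1+sx}{s^2}\,\rho_f(ds).
\]
For small $\xi\in\R^r$, the function $f+\sum\xi_j\phi_j$ is a velocity. On $(0,y^*]$ we have $|\phi_j|\le Cx^2$, and $f(x)\ge xf(y^*)/y^*$ by concavity. So this velocity defines a curve with the same starting time, and $\xi\mapsto(T(w_i))_i$ is $C^1$.

The differential of this map at $0$ is invertible. Otherwise, by \eqref{e:var}, a nontrivial combination $\phi$ of the $\phi_j$ has $r$ positive zeros. Since $\phi(0)=\phi'(0)=0$, the function $\phi''$ then has $r$ distinct positive zeros $z_i$. But
\[
\det\bigl(-\phi_j''(z_i)\bigr)=\int_{B_1\times\dots\times B_r}\det\bigl(e^{-s_jz_i}\bigr)\,\rho_f(ds_1)\cdots\rho_f(ds_r)\ne0,
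\]
because by (Z) the integrand does not vanish on this connected set.

We can therefore move $T(y^*)$ in either direction while fixing the other $T(w_i)$. This changes $X(t^*)$ in either direction and leaves every $X(t_i)$ unchanged, a contradiction.

\emph{Step 2: multipliers.} Now $f$ has the form \eqref{e:par}. Fix $s>0$ larger than every $s_\nu$. Consider the velocities $f_p-\eta e^{-sx}$ with $\eta\ge0$, and let $\tau$ vary as well.

Call $i$ an upper contact if $t_i\ge\tau_X$ and $X(t_i)=u_i$, and a lower contact if $X(t_i)=l_i>0$. For parameters near those of $X$, we obtain an element of $\A$ provided that
\[
\eta\ge0,\qquad T(u_i)\ge t_i\text{ at upper contacts},\qquad T(l_i)\le t_i\text{ at lower contacts}.
\]
Indeed, strict inequalities persist, and lower ends $l_i\le0$ impose nothing. If $\tau_X=t_0$, the requirement $\tau\ge t_0$ is the constraint at the upper contact $i=0$. At a contact of both kinds we treat the two inequalities as one equality. Under these constraints $X$ locally minimizes (respectively maximizes) $T(y^*)$.

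We use the Fritz John conditions \cite{MF}. At a local minimum of a $C^1$ function under finitely many $C^1$ constraints $G_j\le0$ and $H_j=0$, some nontrivial linear combination of all the gradients vanishes, with nonnegative coefficients on the objective and on the $G_j$.

Let $v_1<\dots<v_M=y^*$ be the levels of the contacts, in their order in time, followed by $y^*$. We obtain numbers $\lambda_j$ and $\kappa\ge0$, not all zero, such that
\begin{equation}\label{e:FJ}
\sum_j\lambda_j\dot T(v_j)=-\kappa\dot\eta
\end{equation}
for all variations. For $j<M$, we can have $\lambda_j>0$ only at an upper contact and $\lambda_j<0$ only at a lower contact. We have $\lambda_M\le0$ for a maximizer and $\lambda_M\ge0$ for a minimizer. The $\lambda_j$ are not all zero, since otherwise \eqref{e:FJ} would give $\kappa=0$ too.

\emph{Step 3: counting signs.} Varying $\tau$ gives $\sum\lambda_j=0$. So the step function $\Lambda(x)=\sum_{v_j\le x}\lambda_j$ is nonzero and vanishes outside $[0,y^*]$. By \eqref{e:var} and \eqref{e:FJ},
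\[
\int_0^{y^*}\frac{\Lambda\phi}{f^2}\,dx=0\quad(\phi\in V),\qquad
\int_0^{y^*}\frac{\Lambda\phi}{f^2}\,dx\le0\quad(\phi\in V-e^{-sx}).
\]
Choose one separating point for each sign change of $\Lambda$.

Suppose that there are at most $k-2$ such points. Complete them to $k-2$ points by adding negative numbers, and take a nonzero $\phi\in V$ vanishing at all of them. These are all its zeros and they are simple. So $\Lambda\phi$ has constant sign, which contradicts the first relation.

Suppose that there are exactly $k-1$ points. By (Z) we can interpolate $e^{-sx}$ at these points by an element of $V$. This gives $\phi\in V-e^{-sx}$ vanishing there. Again these are all its zeros and they are simple, so $\Lambda\phi$ has constant sign, and the second relation gives $\Lambda\phi\le0$. Since $\phi(x)\to-\infty$ as $x\to-\infty$, the first sign of $\Lambda$ is $+$.

In this case, and also when there are $k$ or more sign changes, $\Lambda$ takes the signs $+,-,+,\dots$ at some $k$ increasing points. As $\Lambda$ begins and ends at zero, some $k+1$ of its jumps $\lambda_j$ have the signs $+,-,+,\dots$ in order.

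The first $k$ of these jumps are not at $y^*$, so they give an alternation of length $k$. For a maximizer with $k$ even, the last jump is positive, so it is not at $y^*$ either, and we get an alternation of length $k+1$. For a minimizer with $k$ odd, the last jump is negative and the same conclusion follows. In every case we have the required parity.
\end{proof}

\subsection{Return to death curves}

\begin{lemma}\label{l:real}
Let $X$ be a curve of finite order $k$, and let $\tau_X<\theta_1<\dots<\theta_{k-1}$. Then $X$ is a locally uniform limit of death curves of finite order at least $k$ which agree with $X$ at $t_0,\theta_1,\dots,\theta_{k-1}$.
\end{lemma}

\begin{proof}
Assume that $X(t_0)=0$. Let $p_0$ be the parameter of $X$, and put $\tau=\tau_X$ and $y_i=X(\theta_i)$. For $p$ near $p_0$ and large $j$, define $g_{p,j}$ by replacing the term $-qx^2$ in \eqref{e:par}, also when $q=0$, with
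\[
-2(q+j^{-1/2})\,j^2\bigl(e^{-x/j}-1+x/j\bigr).
\]
Then $g_{p,j}\to f_p$ in $C^1$ on bounded sets, uniformly in $p$. The slope of $g_{p,j}$ at infinity is at most $B-2\sqrt j<0$. Put
\[
a=f_p(0),\qquad \omega=e^{-ja(\tau-t_0)},\qquad f_{p,j}(x)=g_{p,j}(x)-a(1-\omega)e^{-jx}.
\]
Since $f_{p,j}(0)=a\omega>0$, this is the velocity of a death curve of finite order at least $k$. We have added a large class of very low susceptibility and, if $\tau>t_0$, a class of very high susceptibility.

Let $G(x)=a\bigl(1-(1-\omega)e^{-jx}\bigr)$. On a short interval $[0,\delta]$ we have $f_{p,j}=G+O(x)$ and $x\le(x+1/j)(1-e^{-jx})$. Hence $f_{p,j}=G\,\bigl(1+O(\delta+1/j)\bigr)$ there. Moreover
\[
\int_0^\delta\frac{dx}{G}=\frac1{aj}\log\frac{e^{j\delta}-1+\omega}{\omega}\longrightarrow\frac\delta a+\tau-t_0 .
\]
On $[\delta,y]$ we have $f_{p,j}\to f_p$ uniformly. Letting $j\to\infty$ and then $\delta\to0$, we get
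\[
t_0+\int_0^y\frac{dx}{f_{p,j}}\longrightarrow\tau+\int_0^y\frac{dx}{f_p}
\]
for each $y\in(0,\sup X)$, uniformly for $p$ in a neighbourhood of $p_0$.

Taking $y=y_1,\dots,y_{k-1}$, the left sides define continuous maps of $p$. They converge uniformly to the local diffeomorphism in (P), which sends $p_0$ to $(\theta_i)_i$. By Brouwer's theorem, for large $j$ they take the value $(\theta_i)_i$ at points $p_j\to p_0$. The death curves with velocities $f_{p_j,j}$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemma~\ref{l:compact}, the value at a fixed time after $t_m$ has a maximizer $X^+$ and a minimizer $X^-$ on $\A$. By Lemma~\ref{l:local} they have the alternations in (i). Statement (E) gives (ii). It also shows that two candidates for the same envelope agree on $[t_m,\infty)$. They have the same initial value, so they are equal. This proves (i).

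If the bars are rigid, (E) gives $X^-=X^+$ in the same way. Conversely, if $X^-=X^+$, this curve has alternations of both parities which are at least as long as its order. One of them is longer, so the bars are rigid. By (ii), in the non-rigid case $X^-<X^+$ on $(t_m,\infty)$.

Now let $X^-(t^*)<y<X^+(t^*)$. Minimize $X(t^*)$ on the nonempty compact set $\{X\in\A:X(t^*)\ge y\}$. If the minimum exceeded $y$, the minimizer would be a local minimizer on $\A$. By Lemma~\ref{l:local} and (i) it would be $X^-$, which is impossible. So some curve in $\A$ has the value $y$ at $t^*$.

Add the bar $[y,y]$ at time $t^*$. The enlarged system satisfies (H) and has an admissible curve. It is not rigid. Otherwise some curve through it would have an alternation longer than its order. Dropping the last time leaves an alternation for the original bars, so by (E) the value $y$ would be the largest or the smallest admissible value at $t^*$.

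We repeat this step at later times until $m+3$ bars of length zero have been added. Let $X$ be the upper envelope of the final system, and let $k$ be its order. The added bars form an alternation and the system is not rigid, so $k\ge m+3$.

Lemma~\ref{l:real} now gives death curves $D_j\to X$, with finitely many classes, which agree with $X$ at $t_0$, at $t^*$ and at all the original times $t_i>\tau_X$. If $i\ge1$ and $t_i\le\tau_X$, then $l_i\le0<u_i$ and $0<D_j(t_i)\to0$. So $D_j$ is admissible for large $j$, which proves (iii). We note for later use that $D_j$ has order at least $m+3$.
\end{proof}

\section{Appendix 2}

This appendix proves the results of Section~\ref{s:data}.

\begin{proof}[Proof of Theorem~\ref{t:five}]
\emph{Step 1: the envelopes of four readings.} Assume that $d_1d_3<d_2^2$. Increasing solutions of $X'=A+BX$ have geometric daily increments, and two consecutive positive increments can be prescribed freely. The solution through $x_1,x_2,x_3$ has the value $x_1-d_2^2/d_3<x_0$ at time $0$. Its maximum with $x_0$ is a curve of order $3$ through $x_0,\dots,x_3$, with an alternation of length $3$. So it is the upper envelope of these four readings. Its next increment is $d_3^2/d_2$.

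For the lower envelope, put $r_i=d_{i+1}/d_i$ and consider the cross-ratio
\[
\chi(d_1,d_2,d_3)=\frac{d_1d_3}{(d_1+d_2)(d_2+d_3)}=\frac{r_2}{(1+r_1)(1+r_2)} .
\]
Since $r_2<r_1$, it is less than $1/4$. So it equals $\kappa/(1+\kappa)^2$ for some $\kappa>1$, which is the cross-ratio of $1,\kappa,\kappa^2,\kappa^3$. Hence a real M\"obius map $M$ satisfies $M(\kappa^i)=x_i$ for $i=0,\dots,3$. It is not affine, because $r_1\ne r_2$. Writing $M(z)=A-B/(z+C)$, we have
\[
d_i=\frac{B(\kappa-1)\kappa^{i-1}}{(\kappa^{i-1}+C)(\kappa^i+C)}\quad(i=1,2,3),\qquad
\frac{d_1d_3}{d_2^2}=1-\frac{C(\kappa-1)^2(\kappa+1)}{(1+C)(\kappa^3+C)} .
\]
The three denominators of the $d_i$ have the same sign, and at most one of them can be negative. So $B>0$ and the numbers $\kappa^i+C$ all have the same sign. The second formula then gives $C>0$. Thus $M(\kappa^t)$ is a curve of order $4$ with an alternation of length $4$, and it is the lower envelope.

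Any four consecutive daily values of this curve have the same cross-ratio, and $\chi$ increases in its last argument. So $x_4$ lies strictly between the two envelopes exactly when $d_4<d_3^2/d_2$ and $\chi(d_2,d_3,d_4)>\chi(d_1,d_2,d_3)$. These are the inequalities (b).

\emph{Step 2: the equivalences.} Under (a) or (c), a curve of order at least $5$ passes through the readings. It cannot agree on a half-line with a curve of order $3$ or $4$. Lemma~\ref{l:cross}, with $Y$ the curve of order $3$ through $x_0,x_1,x_2$ starting at time $0$, gives $d_1d_3<d_2^2$. Step 1 and Theorem~\ref{t:main}(ii) then give (b).

Conversely, (b) says that $r_3<r_2$ and $r_2/(1+r_1)<r_3/(1+r_3)$. These imply $r_2<r_1$. Step 1 and Theorem~\ref{t:main}(iii) then give (a). The five readings are not rigid, since otherwise (E) would force the death curve in (a) to have order at most $4$. By the first paragraph of Section~\ref{s:exact}, $X^-$ is logistic, and $X^+$ has order $5$ and starts at time $0$. This gives (c). Any solution as in (c) has order $5$ and an alternation of length $5$, so it is $X^+$.

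\emph{Step 3: the sign of $\hat b$.} Let $g$ be the velocity in \eqref{e:fit}. If $\hat b\le0$, then $g$ is strictly increasing, so $X^+$ is strictly convex and $d_3>d_2$.

Assume now that $d_3>d_2$. The ratio $\Delta_1\Delta_3/\Delta_2^2$ tends to $d_1d_3/d_2^2<1$ as $\sigma\to0$, and it is asymptotic to $e^{\sigma(d_3-d_2)}$ as $\sigma\to\infty$. So it equals $1$ for some $\sigma>0$. For such $\sigma$, a solution $U$ of an equation $U'=A+BU$ passes through $e^{\sigma x_0},\dots,e^{\sigma x_3}$. Then $W=\sigma^{-1}\log U$ passes through $x_0,\dots,x_3$ and solves $W'=w(W)$, where $w$ is a combination of $1$ and $e^{-\sigma x}$.

Equality of the passage times gives three zeros of $g-w$ in $(x_0,x_3)$. If $\hat b=0$, then $g=w$ by (Z). If $\hat b\ne0$, then by (Z) there is no other zero, so $g-w$ has the sign of $-\hat b$ on $[x_3,\infty)$. Therefore $\hat b>0$ if and only if $x_4<W(4)$, that is, if and only if $\Delta_4<\Delta_3^2/\Delta_2$.
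\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:bias}]
The true curve has order greater than $5$, so the first assertion follows from Theorems~\ref{t:five} and~\ref{t:main}(ii).

Measure levels from $x_0$, and let $h\not\equiv0$ be the true velocity minus the fitted one. Equality of the passage times gives zeros $0<z_1<\dots<z_4$ of $h$. Lemma~\ref{l:sign}(b) with $k=5$ shows that $h<0$ on $(0,z_1)$ and on $(z_4,\infty)$. Hence $a\le\hat a$ and $b\ge\hat b$.

The function $h''$ is not identically zero and has two zeros below $z_4$. So $h''<0$ on $[z_4,\infty)$, by Lemma~\ref{l:sign}(a). There $h$ lies strictly below its asymptote, which gives
\[
0=h(z_4)<(a+c)-(\hat a+\hat c)-(b-\hat b)z_4 .
\]
Thus $a+c>\hat a+\hat c$ and $(a+c)/a>(\hat a+\hat c)/\hat a$. By \eqref{e:alpha}, $\alpha>\hat\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:best}]
Take curves $X_j$ with $E(X_j)\le\varepsilon_j\downarrow E_*$, where $\varepsilon_1$ is so close to $E_*$ that the bars $[x_i-2\varepsilon_1,x_i]$ satisfy (H). Lemma~\ref{l:compact} for these bars applies to the curves $\max(X_j-\varepsilon_j,x_0)$. If $Z$ is a limit point, then $Z+E_*$ is a minimizer.

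The minimizers are the admissible curves for the bars $[x_i-E_*,x_i+E_*]$. Suppose that these bars are not rigid. The proof of Theorem~\ref{t:main} then gives an admissible death curve of finite order at least $m+3$. By (P), and by adding a constant, we can move its values at $t_0,\dots,t_m$ independently into the interiors of the bars. This contradicts the definition of $E_*$.

So some minimizer has finite order $k$ and an alternation of length $k+1$. By Lemma~\ref{l:cross}, every minimizer agrees with it from the first time of the alternation onwards. It therefore has the same order and the same alternation. Lemma~\ref{l:real} shows that the infimum over death curves is also $E_*$.

Conversely, suppose that $Y$ has the stated residuals and that $E(X)\le E(Y)$. Lemma~\ref{l:cross} gives $X=Y$ at the $k+1$ times, so $E(X)=E(Y)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:lip}]
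Let $k=2n+3$ and let $f$ be the velocity of $D$. By (P), and by adding a constant, there is a curve $Y$ of order $k$, starting at $t_0$, with $Y(t_i)=D(t_i)+(-1)^i\varepsilon$ for $0\le i<k$. It depends smoothly on $\varepsilon$. Lemma~\ref{l:cross} gives $X(t)\le Y(t)=D(t)+O(\varepsilon)$.

The proof of (P) also applies to $V+\R x^2$. It gives a velocity $g$ of order $k$, a real number $q$, and a solution of $Z'=g(Z)-qZ^2>0$ on $[t_0,t]$ such that $Z(t_i)=D(t_i)+(-1)^i\varepsilon$ for $0\le i\le k$ and $Z(t)=D(t)+O(\varepsilon)$. The comparison of passage times in Lemma~\ref{l:cross}, applied to $D$ and $Z$, shows that $f+qx^2-g$ has the $k$ signs in Lemma~\ref{l:sign}(b).

If $q\le0$, then $f+qx^2$ is a velocity, so it equals $g$. Then $D$ and $Z$ solve the same autonomous equation and yet cross, which is impossible. So $q>0$ and $Z$ extends to a curve of order $k+1$. Lemma~\ref{l:cross} now gives $X(t)\ge Z(t)$.
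\end{proof}

\end{document}
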